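# Spectral gaps of symmetric matrices on the octonion algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1\ge\dots\ge\lambda_{8n}$ be the eigenvalues of the real form of a Hermitian $n\times n$ octonionic matrix. In the two Dyson processes constructed by S. Li, they come in groups of eight. We determine how much of this grouping survives for arbitrary matrices. For $n\ge2$ and $k\le 4n$ not divisible by 8, let $\gamma(n,k)$ be the largest possible value of $(\lambda_k-\lambda_{k+1})/(\lambda_1-\lambda_{8n})$. Up to absolute constant factors, $1-\gamma(n,k)$ equals $k^{-1}$, $k^{-1/2}$ or $k^{-1/3}$, according as $\gcd(k,8)$ is 4, 2 or 1. We also show that $\gamma(n,1)=1/3$ for $n\ge8$.

## 1 Introduction

Dyson's eigenvalue processes [6] come from Hermitian matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$. When these matrices are written in real form, the multiplicities of their eigenvalues are divisible by 1, 2 and 4 respectively. The reason is associativity: right multiplications commute with the matrix, so they act on its eigenspaces. The same mechanism operates in the Clifford models of Bakry and Zani [2].

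This argument is not available for the octonions. Li [12] nevertheless constructed two Dyson processes with eigenvalues of multiplicity 8. One lives on all $2\times2$ Hermitian matrices, and the other on a special family of $n\times n$ matrices. Both computations rely on the resolvent being again an octonionic matrix, and Li raises the question of what happens in higher dimension, where this property fails.

Earlier work on this question concerns exact multiplicities. For $n=3$ the generic multiplicity is 4, by Ogievetskii [15] and Dray and Manogue [5]. For $n=4,5$, numerical examples of Tian [17] suggested multiplicity 2, while Forrester [7], citing Nieminen [14], reports no generic degeneracy for $n>3$. These results do not say whether multiplicity 8 persists approximately. One might hope, for instance, that a well separated cluster always contains a multiple of eight eigenvalues.

To make this precise, let $\mathcal H_n$ be the space of real forms of Hermitian $n\times n$ octonionic matrices, with $n\ge2$. For non-scalar $M\in\mathcal H_n$, put
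$$g_k(M)=\frac{\lambda_k-\lambda_{k+1}}{\lambda_1-\lambda_{8n}},\qquad \gamma(n,k)=\max_M g_k(M).$$
Replacing $M$ by $-M$ shows that it is enough to consider $k\le4n$. Diagonal matrices give $\gamma(n,k)=1$ when $8\mid k$. In Li's models, $g_k=0$ for every other $k$.

We prove that for $k\le 4n$, up to absolute constant factors,
$$1-\gamma(n,k)\asymp\begin{cases}k^{-1}&\text{if }k\equiv4\pmod 8,\\ k^{-1/2}&\text{if }k\equiv2\pmod 4,\\ k^{-1/3}&\text{if $k$ is odd.}\end{cases}$$
So the hope above is false. In large dimension, an octonionic matrix can be arbitrarily close to an orthogonal projection of odd rank. What remains of multiplicity 8 is a lower bound on this distance, with an exponent determined by the power of 2 dividing the rank. We deduce a bound of optimal order on how far the resolvent must be from the octonionic matrices around such a cluster.

Our methods are closest to the theory of almost commuting matrices. An element of $\mathcal H_n$ with zero real part is a spectral localizer in the sense of Loring [13]. For three almost commuting Hermitian matrices whose squares sum to nearly the identity, the trace formula of Hastings and Loring [9, Lemma 3.4] shows that a nonzero Bott index forces commutators of order at least $1/n$. Spin matrices attain this order [4, 9]. This is the known analogue of our first case. Examples on higher spheres are studied by Cerjan and Loring [3].

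Our problem differs in two ways. The real part of the matrix almost anticommutes with the other coefficients, and the invariant is a residue modulo 8. In place of a trace formula we use a random choice of imaginary units, followed in the odd case by a factorization of the determinant.

Section 2 collects the facts we need on the octonions, and Section 3 gives two tools for almost commuting matrices. Section 4 contains the main results, with the lower bound and two models which attain it. Section 5 returns to the Dyson process and the resolvent.

Throughout, $c$ and $C$ denote positive absolute constants. Norms of matrices, and $O(\cdot)$ terms, refer to the operator norm.

## 2 The octonion algebra

Let $1,e_1,\dots,e_7$ be the standard basis of $\mathbb O=\mathbb R^8$, and let $L_a$ be left multiplication by $e_a$. These matrices satisfy
$$L_a^T=-L_a,\qquad L_aL_b+L_bL_a=-2\delta_{ab}I.\tag{1}$$

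**Definition 2.1.** The space $\mathcal H_n$ consists of the matrices
$$M=S\otimes I+\sum_{a=1}^7A_a\otimes L_a$$
on $\mathbb R^n\otimes\mathbb R^8$, with $S$ real symmetric and each $A_a$ real antisymmetric. We write $X_a=iA_a$, which is Hermitian. The *index* $\nu(M)$ is the number of positive eigenvalues of $M$.

These are the symmetric octonionic matrices of [12]. If we rotate both $(A_a)$ and $(L_a)$ by the same element of $O(7)$, then $M$ is unchanged and (1) still holds. We call this a change of frame. Everything in this section holds in every frame.

We use two standard facts on Clifford modules [11, Chapter I].

- A Euclidean space with two anticommuting orthogonal complex structures has dimension divisible by 4. With four such structures, its dimension is divisible by 8.
- Any seven real $8\times8$ matrices satisfying (1) are simultaneously orthogonally conjugate to $(L_a)$ or to $(-L_a)$.

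For $\alpha\subset\{1,\dots,7\}$, let $L_\alpha$ be the ordered product of the $L_a$ with $a\in\alpha$. By (1),
$$L_aL_\alpha L_a^T=(-1)^{|\alpha\setminus\{a\}|}L_\alpha.\tag{2}$$
If $1\le|\alpha|\le6$, the sign is negative for some $a$, so $\operatorname{tr}L_\alpha=0$. Hence the 64 matrices $L_\alpha$ with $|\alpha|\le3$ form an orthogonal basis of the $8\times8$ matrices.

In an expansion $Z=\sum_{|\alpha|\le3}Z_\alpha\otimes L_\alpha$, the coefficient $Z_\alpha$ is the average of the eight diagonal $n\times n$ blocks of $Z(I\otimes L_\alpha^T)$. Therefore
$$\|Z_\alpha\|\le\|Z\|.\tag{3}$$

**Lemma 2.2.** *With $\{\cdot,\cdot\}$ denoting the anticommutator,*
$$M^2=\Big(S^2+\sum_aX_a^2\Big)\otimes I+\sum_a\{S,A_a\}\otimes L_a+\sum_{a<b}[A_a,A_b]\otimes L_aL_b.\tag{4}$$
*If $\|M^2-I\|\le\varepsilon$, then*
$$\Big\|S^2+\sum_aX_a^2-I\Big\|\le\varepsilon,\qquad\|\{S,X_a\}\|\le\varepsilon,\qquad\|[X_a,X_b]\|\le\varepsilon.\tag{5}$$
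*Conversely, (5) implies $\|M^2-I\|\le29\varepsilon$.*

*Proof.* Expand $M^2$ using (1). The two implications follow from (3) and from the triangle inequality. ∎

**Lemma 2.3.** *Let $j\in\{1,2\}$. If $A_a=0$ for all $a>2j$, then every eigenvalue of $M$ has multiplicity divisible by $2^{4-j}$.*

*Proof.* The $6-2j$ matrices $I\otimes L_aL_7$ with $2j<a\le6$ are anticommuting orthogonal complex structures. They commute with $M$, so they act on each eigenspace. ∎

## 3 Almost commuting matrices

The first tool is a standard commutator estimate.

**Lemma 3.1.** *Let $f:\mathbb R\to\mathbb R$ be smooth, with $f'$ compactly supported. Let $Z$ be a Hermitian $n\times n$ matrix, $Z'$ a self-adjoint operator, and $Q$ a linear map from $\mathbb C^n$ into the domain of $Z'$. Then*
$$\|Qf(Z)-f(Z')Q\|\le C_f\|QZ-Z'Q\|.$$

*Proof.* Write $f'(t)=\int e^{ist}h(s)\,ds$ with $h$ a Schwartz function. Then
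$$f(t)=f(0)+\int\frac{e^{ist}-1}{is}\,h(s)\,ds.$$
Duhamel's formula gives $\|Qe^{isZ}-e^{isZ'}Q\|\le|s|\,\|QZ-Z'Q\|$, so we may take $C_f=\|h\|_1$. ∎

Applying the lemma twice gives, for Hermitian matrices $Z_1,Z_2$ and $m>0$,
$$\|[f_1(Z_1/m),f_2(Z_2/m)]\|\le C_{f_1}C_{f_2}\,m^{-2}\|[Z_1,Z_2]\|.\tag{6}$$
If $f_1$ and $f_2$ are odd, the choice $Z'=-Z$ gives the same estimate with anticommutators on both sides. Both estimates hold uniformly when $f_1,f_2$ are replaced by their convex combinations with the identity function.

The second tool gives almost commuting matrices an approximate joint distribution. The idea is that of the joint measurements of Arthurs and Kelly [1].

**Lemma 3.2.** *Let $Z_1,\dots,Z_8$ be Hermitian $n\times n$ matrices with $\|[Z_a,Z_b]\|\le\varepsilon$, where $\varepsilon>0$. There is a linear isometry $Q:\mathbb C^n\to L^2(\mathbb R^8;\mathbb C^n)$ such that*
$$\|QZ_a-p_aQ\|\le C\sqrt\varepsilon,$$
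*where $p_a$ is multiplication by the $a$-th coordinate.*

*Proof.* Let $E(\xi)=\exp(i\sum_a\xi_aZ_a)$, and let $\varphi(\xi)$ be the multiple of $e^{-\varepsilon|\xi|^2}$ with $L^2$ norm 1. Define $Qv$ to be the unitary Fourier transform of $\varphi(\xi)E(\xi)v$. By Plancherel's theorem, $Q$ is an isometry.

The function $p_aQv$ is the Fourier transform of $-i\partial_a(\varphi Ev)$. We have
$$-i\partial_aE(\xi)-E(\xi)Z_a=\int_0^1E((1-t)\xi)\,[Z_a,E(t\xi)]\,dt=O(\varepsilon|\xi|).$$
Hence $\|QZ_a-p_aQ\|\le\|\partial_a\varphi\|_2+C\varepsilon\big\||\xi|\varphi\big\|_2\le C\sqrt\varepsilon$. ∎

Each unit vector $v$ now defines a probability measure $\pi_v(dp)=|Qv(p)|^2dp$. The sum $\mu=\sum_i\pi_{v_i}$ over an orthonormal basis does not depend on the basis. Consequently
$$\mu(\mathbb R^8)=n,\qquad\pi_v\le\mu\quad\text{for every unit vector }v.\tag{7}$$

## 4 Gaps of symmetric matrices on octonions

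For $k$ not divisible by 8, define $j(k)\in\{1,2,3\}$ by $\gcd(k,8)=2^{3-j(k)}$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and all $1\le k\le4n$ with $8\nmid k$,*
$$c\,k^{-1/j(k)}\le1-\gamma(n,k)\le C\,k^{-1/j(k)}.$$

**Theorem 4.2.** *For all $n\ge2$ we have $\gamma(n,1)\le1/3$, with equality when $n\ge8$.*

After an affine change, a matrix with $g_k$ close to 1 is close to an involution of index $k$. We therefore study the index of matrices with $M^2$ close to $I$.

### 4.1 The lower bound

**Proposition 4.3.** *There is $c_0>0$ with the following property. Let $j\in\{1,2,3\}$, and let $M\in\mathcal H_n$ satisfy $\|M^2-I\|\le\varepsilon$ with $n\varepsilon^j\le c_0$. Then $2^{4-j}$ divides $\nu(M)$.*

*Proof.* We may assume $\varepsilon>0$. Let $K$ be a large absolute constant and put $m=K\sqrt\varepsilon$. The constants $C$ below do not depend on $K$. We choose $c_0$ after $K$. Since $nm^{2j}\le K^6c_0$, the quantities $\varepsilon$, $m$ and $nm^{2j}$ are as small as we wish. In particular we assume $m\le1/100$.

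*Step 1: choice of a frame.* Put $Y=S^2$. By (5), we have $\|S\|,\|X_a\|\le\sqrt2$, and $[Y,X_a]=[S,\{S,X_a\}]$ has norm at most $3\varepsilon$. Apply Lemma 3.2 to $(X_1,\dots,X_7,Y)$, and write $p=(x,y)\in\mathbb R^7\times\mathbb R$.

Fix a smooth compactly supported function $f$ with $0\le f(t)\le t^2$ and with $f(t)=t^2$ on $[-2,2]$. By (5) and Lemma 3.1,
$$\Big\|\Big(\sum_af(x_a)+y-1\Big)Q\Big\|\le C\sqrt\varepsilon.$$
Chebyshev's inequality gives, for every unit vector $v$,
$$\pi_v\{|x|^2+y<3/4\}\le C\varepsilon\le1/4.\tag{8}$$

Now change the frame by a uniformly random element of $O(7)$, rotating the coordinates $x_a$ with it. By linearity, the conclusion of Lemma 3.2 is preserved. Choose $y_0$ independently and uniformly in $[1/8,1/4]$. In the new coordinates, set
$$\Omega_1=\{|x|\ge\tfrac12,\ |x_a|\le2m\text{ for }a\le2j\},$$
$$\Omega_2=\{|x|\ge\tfrac12,\ |x_a|\le2m\text{ for }a<2j,\ |y-y_0|\le2m\}.$$
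For $q\le6$, the first $q$ coordinates of a uniform point of $\mathbb S^6$ have a density which is bounded near 0. So a given point $p$ lies in $\Omega_1\cup\Omega_2$ with probability at most $Cm^{2j}$. By (7) and Fubini's theorem, we can fix a frame and a value $y_0$ for which
$$\mu(\Omega_1\cup\Omega_2)\le Cnm^{2j}\le1/4.$$
By (7) and (8), the set
$$\Omega=\{|x|^2+y\ge3/4\}\setminus(\Omega_1\cup\Omega_2)$$
then satisfies $\pi_v(\Omega)\ge1/2$ for every unit vector $v$.

*Step 2: an operator inequality.* Fix a smooth function $\theta:\mathbb R\to[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put
$$\psi(t)=\theta(t)-\theta(-t),\qquad\theta_\pm(y)=\theta\big(\pm(y-y_0)/m\big),$$
$$F(x,y)=\sum_{a<2j}\psi(x_a/m)^2+\theta_-(y)^2\psi(x_{2j}/m)^2+\theta_+(y)^2.$$

We claim that $F\ge1$ on $\Omega$. If $y\ge y_0+2m$, the last term equals 1. Otherwise $y\le1/2$, so $|x|\ge1/2$. If $|x_a|>2m$ for some $a<2j$, the first sum is at least 1. In the remaining case, avoiding $\Omega_1$ forces $|x_{2j}|>2m$, and avoiding $\Omega_2$ forces $y<y_0-2m$. The middle term then equals 1. This proves the claim, and so $\int F\,d\pi_v\ge1/2$.

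Define
$$\tilde S=\psi(S/m),\qquad\tilde A_a=-i\psi(X_a/m),\qquad\Theta_\pm=\theta_\pm(Y).$$
All of these have norm at most 1. The matrices $\tilde S$ and $\Theta_\pm$ are real symmetric. Each $\tilde A_a$ is real antisymmetric, because $\psi$ is odd.

By Lemma 3.1, $Q$ intertwines $\psi(X_a/m)$ with $\psi(x_a/m)$, and $\Theta_\pm$ with $\theta_\pm(y)$, up to an error $C\sqrt\varepsilon/m=C/K$. The same holds for products of two of them. The bound on $\int F\,d\pi_v$ therefore gives
$$\sum_{a<2j}\tilde A_a^T\tilde A_a+\tilde A_{2j}^T\Theta_-^2\tilde A_{2j}+\Theta_+^2\ \ge\ \frac12-\frac CK\ \ge\ \frac13.\tag{9}$$
We also have the exact identities
$$\Theta_-\Theta_+=0,\qquad\Theta_+^2\tilde S^2=\Theta_+^2.\tag{10}$$
The second holds because $\theta_+(s^2)\ne0$ implies $s^2>1/8\ge4m^2$.

*Step 3: removing imaginary units.* For $t\in[0,1]$, let $\psi_t(s)=(1-t)s+t\psi(s)$. Then $|\psi_t|\ge|\psi|$. Consider the symmetric matrices
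$$M_t=\psi_t(S/m)\otimes I-i\sum_{a\le2j}\psi_t(X_a/m)\otimes L_a+\frac{1-t}{m}\sum_{a>2j}A_a\otimes L_a.$$
By (5) and (6), all commutators and anticommutators in the expansion (4) of $M_t^2$ are $O(K^{-2})$. The remaining coefficient is at least $\tilde S^2+\sum_{a\le2j}\tilde A_a^T\tilde A_a$, which is at least $1/3$ by (9) and (10). So every $M_t$ is invertible. Since $M_0=M/m$, we obtain
$$\nu(M)=\nu(M_1),\qquad M_1=\tilde S\otimes I+\sum_{a\le2j}\tilde A_a\otimes L_a.$$
For $j=1,2$, Lemma 2.3 completes the proof.

*Step 4: the case $j=3$.* Six imaginary units remain, and Lemma 2.3 does not apply. We show instead that $\det M_1>0$. Since $8n$ is even, this means that $\nu(M_1)$ is even.

Put
$$D=\sum_{a\le5}\tilde A_a\otimes L_a,\qquad W_-=\Theta_-\tilde A_6\otimes L_6,\qquad W_+=\Theta_+\tilde S\otimes I.$$
With $\Theta_{\pm,t}=(1-t)I+t\Theta_\pm$, define the real matrices
$$T_t=D+\Theta_{-,t}\tilde A_6\otimes L_6+\Theta_{+,t}\tilde S\otimes I.$$
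They join $T_0=M_1$ to $T_1=D+W_-+W_+$.

By (6), up to errors $O(K^{-2})$, the three matrices $D$, $\tilde A_6\otimes L_6$ and $\tilde S\otimes I$ anticommute with each other and commute with $\Theta_\pm\otimes I$. Hence
$$T_t^TT_t=\Big(\sum_{a\le5}\tilde A_a^T\tilde A_a+\tilde A_6^T\Theta_{-,t}^2\tilde A_6+\Theta_{+,t}^2\tilde S^2\Big)\otimes I+O(K^{-2})\ \ge\ \frac14.$$
Here we used $\Theta_{\pm,t}^2\ge\Theta_\pm^2$ together with (9) and (10). Thus $\det M_1$ and $\det T_1$ have the same sign, and all singular values of $T_1$ are at least $1/2$.

Let $J=I\otimes L_6L_7$ and $G=D+\frac14J$. The complex structure $J$ commutes with $D$. So $G^TG=D^2+\frac1{16}I$, and $\|G^{-1}\|\le4$. Consider the identity
$$(G+W_-)\,G^{-1}\,(G+W_+)=T_1+\tfrac14J+W_-G^{-1}W_+.\tag{11}$$
The matrix $\Theta_+\otimes I$ commutes with $G^{-1}$ and with $\tilde A_6\otimes L_6$ up to $O(K^{-2})$. Since $\Theta_-\Theta_+=0$, the last term of (11) is $O(K^{-2})$. The right side is therefore at distance less than $1/2$ from $T_1$. It is invertible, and its determinant has the sign of $\det T_1$.

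A real matrix which commutes with a complex structure has nonnegative determinant. This applies to $G^{-1}$ and $G+W_+$, which commute with $J$. The remaining factor $G+W_-$ anticommutes with the complex structure $I\otimes L_7$. So $(G+W_-)(I\otimes L_1)$ commutes with it, and $\det(I\otimes L_1)=1$. All three factors on the left of (11) thus have nonnegative determinant. It follows that $\det M_1>0$. ∎

### 4.2 A model with even index

The first model is a truncated system of $j$ oscillators. Its index is computed by the usual cancellation between bosonic and fermionic states, as in [18].

**Proposition 4.4.** *Let $j\in\{1,2\}$, let $N$ be a sufficiently large integer, and put $d=\binom{N+j}{j}$. There is $M\in\mathcal H_{2d}$ with $\|M^2-I\|\le C/N$ and $\nu(M)=8d+2^{3-j}$.*

*Proof.* Let $V\cong\mathbb C^d$ be the space of homogeneous polynomials of degree $N$ in $z_0,\dots,z_j$. Give it the Fock inner product, for which $\partial_p$ is adjoint to $z_p$. The operators $E_{pq}=z_p\partial_q$ satisfy
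$$\|E_{pq}\|\le N,\qquad[E_{pq},E_{rs}]=\delta_{qr}E_{ps}-\delta_{ps}E_{rq}.$$
Define Hermitian matrices $X_1,\dots,X_{2j}$ by
$$Z_p=X_{2p-1}+iX_{2p}=\tfrac2NE_{0p},\qquad1\le p\le j.$$
Put $\mathcal N=\sum_{p\ge1}E_{pp}$, $H=I-2\mathcal N/N$ and $\sigma=(-1)^{\mathcal N}$. Let $H_\pm=\max(\pm H,0)$, and set
$$S=\sigma H_+,\qquad X_{2j+1}=H_-,\qquad X_a=0\quad(a>2j+1).$$

We check (5) with $\varepsilon=O(1/N)$. The commutators of $X_1,\dots,X_{2j}$ are $O(1/N)$. Each $Z_p$ shifts the eigenvalues of $H$ by $2/N$, so $[H_\pm,X_a]=O(1/N)$. For $a\le2j$, the matrix $\sigma$ anticommutes with $X_a$, so $\{S,X_a\}=\sigma[H_+,X_a]=O(1/N)$. Next, $\{S,X_{2j+1}\}=0$ and $S^2+X_{2j+1}^2=H^2$. Finally,
$$\sum_pZ_p^*Z_p=\frac4{N^2}\mathcal N(N-\mathcal N+1)=I-H^2+O(1/N),$$
and the left side is $\sum_{a\le2j}X_a^2+O(1/N)$.

Regard $V$ as $\mathbb R^{2d}$ and put $A_a=-iX_a$. By Lemma 2.2, we obtain $M\in\mathcal H_{2d}$ with $\|M^2-I\|\le C/N$. It is the real form of the complex Hermitian matrix
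$$M_{\mathbb C}=S\otimes I+\sum_aX_a\otimes\Gamma_a\quad\text{on }V\otimes_{\mathbb C}\mathbb C^8,\qquad\Gamma_a=-iL_a.$$

The matrices $c_p=\frac12(\Gamma_{2p-1}+i\Gamma_{2p})$, $1\le p\le j$, satisfy the canonical anticommutation relations. So the $c_p^*c_p$ are commuting projections, whose $2^j$ joint eigenspaces each have dimension $2^{3-j}$. They commute with $\Gamma_a$ for $a>2j$. Moreover,
$$\sum_{a\le2j}X_a\otimes\Gamma_a=\sum_p(Z_p\otimes c_p^*+Z_p^*\otimes c_p).\tag{12}$$
Hence $M_{\mathbb C}$, $S\otimes I$ and $I\otimes\Gamma_7$ preserve each eigenspace
$$\mathcal V_q=\Big\{\mathcal N+\sum_pc_p^*c_p=q\Big\}.$$
We compute the signature of $M_{\mathbb C}$ on each of them.

If $q\ge N/2$, then $\mathcal N\ge N/2-2$ on $\mathcal V_q$, so $S\otimes I$ has norm at most $4/N$ there. Removing it does not change the signature. What remains anticommutes with $I\otimes\Gamma_7$, so the signature is 0.

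If $q<N/2$, then $H>0$ on $\mathcal V_q$. There $M_{\mathbb C}$ is the sum of $\sigma H$ and of (12), which anticommutes with $\sigma$. Its quadratic form is thus positive definite on $\{\sigma=1\}$ and negative definite on $\{\sigma=-1\}$. The signature is the trace of $\sigma$ on $\mathcal V_q$, which is the coefficient of $t^q$ in
$$(1+t)^{-j}\cdot2^{3-j}(1+t)^j=2^{3-j}.$$

The total signature is $2^{3-j}$, in complex dimension $8d$. So $M_{\mathbb C}$ has $4d+2^{2-j}$ positive eigenvalues, and $M$ has twice as many. ∎

### 4.3 Another model, with odd index

The real form of a complex Hermitian matrix always has even index, so the odd case needs a different construction. We use the $SU(3)$-invariant composition product of Okubo [16]. The operator $T$ below is a Dirac operator of the kind studied by Kostant [10], without the cubic term.

**Proposition 4.5.** *Let $N$ be a sufficiently large odd integer and put $n=(N+1)^3$. There is $M\in\mathcal H_n$ with $\|M^2-I\|\le C/N$ and $\nu(M)$ odd.*

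*Proof.* Let $\mathfrak h\cong\mathbb R^8$ be the space of traceless Hermitian $3\times3$ complex matrices, with norm $|x|^2=\frac16\operatorname{tr}x^2$. Okubo's product is
$$\ell(x)y=\Big(\tfrac12(xy+yx)-\tfrac13\operatorname{tr}(xy)I\Big)+\tfrac{i}{2\sqrt3}[x,y].\tag{13}$$
As operators in $y$, the first term is symmetric and the second is antisymmetric.

We have $|\ell(x)y|=|x||y|$. To check this, take $x=\operatorname{diag}(x_1,x_2,x_3)$. Each off-diagonal entry $y_{pq}$ is multiplied by a number of squared modulus $\frac13(x_p^2+x_px_q+x_q^2)=|x|^2$. The diagonal matrices are identified isometrically with $\mathbb C$ by $x_p=2\operatorname{Re}(ue^{2\pi ip/3})$, and on them the product becomes $(u,w)\mapsto\overline{uw}$.

Choose an orthonormal basis $\xi_1,\dots,\xi_8$ of $\mathfrak h$ with $\xi_8=\operatorname{diag}(1,1,-2)$, and put $\ell_a=\ell(\xi_a)$. Polarization gives $\ell_a^T\ell_b+\ell_b^T\ell_a=2\delta_{ab}I$. So the matrices $\Lambda_a=\ell_8^T\ell_a$, $a\le7$, satisfy (1).

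We need some standard facts about $SU(3)$, see [8]. The irreducible representation with highest weight $(r,r)$ has dimension $(r+1)^3$. It is the complexification of a real orthogonal representation $(V_r,\rho_r)$, and $V_1=\mathfrak h$. Its Casimir operator is
$$-\sum_{a=1}^8\rho_r(i\xi_a)^2=\kappa_rI,\qquad\kappa_r=12r(r+2).$$
For $N\ge2$, the complexification of $V_N\otimes\mathfrak h$ has the following irreducible constituents:

- $(N+1,N+1)$ and $(N-1,N-1)$, once each;
- $(N,N)$, twice;
- the conjugate pair $(N+2,N-1)$, $(N-1,N+2)$ and the conjugate pair $(N+1,N-2)$, $(N-2,N+1)$, once each.

Put $B_a=\rho_N(i\xi_a)/N$. These are real antisymmetric matrices with $\|B_a\|\le6$ and $[B_a,B_b]=O(1/N)$. The weights of $V_N$ lie in the convex hull of $N$ times the roots, so $\|B_8\|\le3$. Hence
$$R=\sum_{a\le7}B_a^TB_a=\frac{\kappa_N}{N^2}I-B_8^TB_8$$
has its spectrum in $[3,36]$. Define
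$$M'=\sum_{a\le7}B_a\otimes\Lambda_a,\qquad T=\sum_{a\le8}B_a\otimes\ell_a=(I\otimes\ell_8)(M'+B_8\otimes I).$$
For $t\in[0,1]$,
$$(M'+tB_8\otimes I)^T(M'+tB_8\otimes I)=(R+t^2B_8^TB_8)\otimes I+O(1/N)>0.$$
Also $\det(I\otimes\ell_8)=1$, because $n$ is even. So $M'$ and $T$ are invertible, and their determinants have the same sign.

The operator $T$ commutes with $SU(3)$, so we can compute this sign on each isotypic component. On a conjugate pair, $T$ acts by conjugate scalars, and the contribution is positive. On the two copies of $V_N$, the contribution is the $n$-th power of a real $2\times2$ determinant, which is again positive.

On $V_{N\pm1}$, every equivariant real operator acts by a real scalar. The first term of (13) contributes an antisymmetric operator to $T$, so its scalar is zero. The second term contributes a positive multiple of $\sum_a\rho_N(i\xi_a)\otimes\rho_1(i\xi_a)$. This sum acts by
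$$\tfrac12(\kappa_N+\kappa_1-\kappa_{N\pm1})=\begin{cases}-12N&\text{on }V_{N+1},\\12(N+2)&\text{on }V_{N-1}.\end{cases}$$
The dimension $(N+2)^3$ of $V_{N+1}$ is odd, so $\det T<0$. Hence the symmetric matrix $M'$ has odd index.

It remains to normalize. For $a\le7$, put $A_a=R^{-1/4}B_aR^{-1/4}$. Since $[R,B_a]=O(1/N)$, Lemma 3.1 gives $[R^{-1/4},B_a]=O(1/N)$. It follows that
$$[A_a,A_b]=O(1/N),\qquad\sum_aA_a^TA_a=I+O(1/N).$$
The matrix $\sum_aA_a\otimes\Lambda_a$ is congruent to $M'$, so it has odd index. By (4), its square is $I+O(1/N)$. Finally, for one choice of sign, it is orthogonally conjugate to $\pm\sum_aA_a\otimes L_a\in\mathcal H_n$. ∎

### 4.4 Proof of Theorem 4.1

Write $j=j(k)$.

*The lower bound.* Let $M\in\mathcal H_n$ and $g=g_k(M)$. We may assume $g\ge1/2$. After an affine change, $\lambda_k=1$ and $\lambda_{k+1}=-1$. All eigenvalues then have modulus in $[1,2/g-1]$, so
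$$\|M^2-I\|\le4(1-g)/g^2\le16(1-g).$$

The first $k$ eigenvectors lie in $\mathcal V\otimes\mathbb R^8$ for some subspace $\mathcal V\subset\mathbb R^n$ of dimension $n'\le8k$. The compression of $M$ to $\mathcal V\otimes\mathbb R^8$ belongs to $\mathcal H_{n'}$. It keeps the eigenvalues $\lambda_1,\dots,\lambda_k$, and its other eigenvalues lie in $[\lambda_{8n},\lambda_{k+1}]$. So it has index $k$ and satisfies the same bound on its square.

Since $2^{4-j}\nmid k$, Proposition 4.3 gives $8k\,(16(1-g))^j>c_0$. This is the lower bound. The argument did not use $k\le4n$.

*The upper bound.* By enlarging $C$, we may assume that $k$ is large. Apply Proposition 4.4 or 4.5, with $N$ of order $k^{1/j}$ chosen so that the matrix has octonionic size at most $k/56$. Its index is an odd multiple of $2^{3-j}$. A direct sum of at most seven copies therefore has size $n_0\le k/8$ and index $\nu_0\equiv k\pmod8$.

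We have $\nu_0\le k$ and $8n_0-\nu_0\le k\le8n-k$. So we can append real diagonal entries $\pm1$ to obtain $M\in\mathcal H_n$ with
$$\nu(M)=k,\qquad\varepsilon:=\|M^2-I\|\le Ck^{-1/j}.\tag{14}$$
Then $g_k(M)\ge\sqrt{(1-\varepsilon)/(1+\varepsilon)}\ge1-\varepsilon$. ∎

### 4.5 Proof of Theorem 4.2

Write $L_a$ for $I\otimes L_a$. Every $M\in\mathcal H_n$ satisfies
$$14M=\sum_{a<b}(L_aL_b)^TM(L_aL_b)-\sum_aL_a^TML_a.$$
Indeed, by (2), the right side multiplies $S\otimes I$ by $21-7$, and each $A_c\otimes L_c$ by $9-(-5)$.

Let $v$ be a unit eigenvector for $\lambda_1$. Each $L_aL_b$ with $a<b$ is orthogonal and antisymmetric, so $L_aL_bv$ is a unit vector orthogonal to $v$. Evaluating the quadratic forms at $v$ gives
$$14\lambda_1\le21\lambda_2-7\lambda_{8n}.$$
This is the inequality $g_1(M)\le1/3$.

For $n=8$, take $S=0$ and $A_a=L_a$. Then $M$ acts on $8\times8$ matrices by $Z\mapsto\sum_aL_aZL_a^T$. By (2), $L_\alpha$ is an eigenvector with eigenvalue $(-1)^{|\alpha|}(7-2|\alpha|)$. The spectrum is $7,3,-1,-5$, with multiplicities $1,21,35,7$, so $g_1=4/12$. For $n>8$, append zero rows and columns. ∎

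## 5 Some remarks

The numbers $\gamma(n,k)$ can be read from a single path of the Dyson process.

**Corollary 5.1.** *Let $n\ge2$ and $1\le k<8n$, and let $(M_t)$ be a nondegenerate Brownian motion on $\mathcal H_n$ started at 0. Almost surely, $\limsup_{t\to0}g_k(M_t)=\gamma(n,k)$.*

*Proof.* For $\delta>0$, the set $\{g_k>\gamma(n,k)-\delta\}$ is a nonempty open cone. By scaling, $M_t$ lies in it with a positive probability that does not depend on $t$. With at least this probability, $M_{1/i}$ lies in it for infinitely many $i$. By Blumenthal's zero-one law, this event has probability 1. ∎

We next consider the hypothesis on the resolvent $U(z)=(M-z)^{-1}$ used in [12]. Let $\mathcal O_n$ be the space of matrices $Z_0\otimes I+\sum_aZ_a\otimes L_a$, with arbitrary complex $n\times n$ coefficients.

**Corollary 5.2.** *Let $M\in\mathcal H_n$. Let $\mathcal C$ be a circle which avoids the spectrum and encloses exactly $k$ eigenvalues, counted with multiplicity, where $8\nmid k$. Then*
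$$\int_{\mathcal C}\operatorname{dist}(U(z),\mathcal O_n)\,|dz|\ge c\,k^{-1/j(k)}.$$
*For all sufficiently large such $k$ and all $n\ge k/4$, this bound is attained up to an absolute constant factor.*

*Proof.* Call the integral $\delta$. By Cauchy's formula, the spectral projection $P$ onto the enclosed eigenvalues lies within $\delta/2\pi$ of $\mathcal O_n$.

Let $\Pi$ be the projection onto $\mathcal O_n$ which deletes the coefficients with $|\alpha|=2,3$. By (3), it has norm at most 8. Hence $\|P-\Pi P\|\le9\delta/2\pi$. Since $P$ is real symmetric, $\Pi P\in\mathcal H_n$. For small $\delta$, Weyl's inequality gives $g_k(\Pi P)\ge1-C\delta$, and the lower bound of Section 4.4 applies.

For the last statement, take the matrix in (14) and the circle $|z-1|=1$. On this circle,
$$U(z)=(M+z)(M^2-z^2)^{-1}=\frac{M+z}{1-z^2}+O(\varepsilon),$$
and the main term belongs to $\mathcal O_n$. ∎

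In particular, if the resolvent is octonionic at every point, then every multiplicity is divisible by 8. So the $3\times3$ model with multiplicity 4 that is asked for in [12] cannot have an octonionic resolvent.

Our results describe extremal matrices, and do not give the typical gaps of the Brownian motion at a fixed time. We have not optimized the constants in Theorem 4.1, whose upper bound is informative only for large $k$. We do not know the exact values of $\gamma(n,k)$ for $2\le k\le7$ and large $n$.

## References

1. E. Arthurs and J. L. Kelly, *On the simultaneous measurement of a pair of conjugate observables*, Bell System Tech. J. 44 (1965).
2. D. Bakry and M. Zani, *Dyson processes associated with associative algebras: the Clifford case*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.
3. A. Cerjan and T. A. Loring, *Even spheres as joint spectra of matrix models*, arXiv:2305.12026.
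4. M.-D. Choi, *Almost commuting matrices need not be nearly commuting*, Proc. Amer. Math. Soc. 102 (1988).
5. T. Dray and C. A. Manogue, *The octonionic eigenvalue problem*, Adv. Appl. Clifford Algebras 8 (1998).
6. F. J. Dyson, *A Brownian-motion model for the eigenvalues of a random matrix*, J. Math. Phys. 3 (1962).
7. P. J. Forrester, *Octonions in random matrix theory*, Proc. R. Soc. A (2017), arXiv:1610.08081.
8. W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.
9. M. B. Hastings and T. A. Loring, *Almost commuting matrices, localized Wannier functions, and the quantum Hall effect*, J. Math. Phys. 51 (2010), arXiv:0910.5490.
10. B. Kostant, *A cubic Dirac operator and the emergence of Euler number multiplets of representations for equal rank subgroups*, Duke Math. J. 100 (1999).
11. H. B. Lawson and M.-L. Michelsohn, *Spin Geometry*, Princeton University Press, 1989.
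12. S. Li, *Dyson processes on the octonion algebra*, arXiv:1504.00403.
13. T. A. Loring, *K-theory and pseudospectra for topological insulators*, arXiv:1502.03498.
14. J. M. Nieminen, *$n\times n$ random matrix theory with matrix representations of octonions*, Acta Phys. Polon. B 47 (2016).
15. O. V. Ogievetskii, *A characteristic equation for $3\times3$ matrices over the octonions*, Uspekhi Mat. Nauk 36 (1981).
16. S. Okubo, *Pseudo-quaternion and pseudo-octonion algebras*, Hadronic J. 1 (1978).
17. Y. Tian, *Matrix representations of octonions and their applications*, Adv. Appl. Clifford Algebras 10 (2000).
18. E. Witten, *Supersymmetry and Morse theory*, J. Differential Geom. 17 (1982).
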